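# Testing hypotheses on a tree: the limits of power and a strategy that attains them

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much power is attainable when hypotheses form a tree and discoveries are reported at several resolutions. We describe a procedure (TreePool) for balanced trees with independent $p$-values at the leaves, and prove that it controls the level-restricted, selective, outer-node and full-tree false discovery rates in finite samples. We then compare it with an oracle that knows the configuration of signals up to a relabelling of the tree and has to control the FDR at one level only. For every configuration and every level, TreePool matches the power of the oracle, up to the oracle's FDR target and a vanishing term, once the non-null $p$-values are reduced by a factor that is polylogarithmic in the number $N$ of leaves at fixed depth. For Gaussian tests it suffices to add $O(\log\log N)$ to each squared non-null mean. We conclude with two examples. The first gives the exact discovery threshold for nested signals and shows that TreeBH and the p-filter can need an arbitrarily large multiple of the optimal sample size. The second shows that the selection adjustment of TreeBH can be replaced by a constant under independence.

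## Introduction

Large studies rarely report their findings at a single resolution. A geneticist lists the variants that regulate expression, then the genes each variant acts on, then the tissues in which it does so. A microbiologist moves from phyla to species. The hypotheses form a tree, and a guarantee on the false discovery rate (FDR) [1] at one level says little about the others.

Much is now known about error control in this setting. Yekutieli [2] defined the level-restricted, outer-node and full-tree FDR. Bogomolov, Peterson, Benjamini and Sabatti [3], extending [4], introduced the selective FDR and controlled it at every level with TreeBH. The p-filter [5, 6] controls the FDR in several layers at once, and Focused BH [7] addresses outer nodes. For two levels, the alternatives include conditional testing [8] and a double application of BH [9].

Error control is only one of the two aims set out in [3]. The other is to gain power from the tree, and there the evidence comes from simulations and case studies. How large a gain is possible? Can it be obtained without knowing how the signals are arranged? Must power be given up in order to report coherent findings at all resolutions?

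The optimality results we know of do not answer these questions. For unstructured hypotheses the limits of FDR-controlled testing are well understood [10, 11, 12], and the extension to structured problems is raised in [11]. For grouped hypotheses, optimal rules have been derived within specified mixture models [13]. With two levels of sparsity there are minimax results for estimation [14] and exact support recovery [15], and [16] treats adaptive global detection of heterogeneous Gaussian blocks. Closest in spirit is the work of Lee, Pernice, Rajaraman and Zadik [17], who identify the recoverable part of an arbitrary planted subgraph through a variational problem. There the planted shape is known, there is one resolution, and no error guarantee is required away from the planted model.

Here we show that *one procedure controls all four error rates and is nearly optimal at every level, for every configuration of signals*. We assume nothing about the sparsity or homogeneity of the signals. To first order, adaptation, coherence and the simultaneous error guarantees therefore cost nothing. The gain over existing methods has a simple source. TreeBH charges each discovery for the whole path that leads to it. An optimal procedure pays once to locate a family, and shares that cost among the discoveries below it.

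Section 1 sets up the model, and Section 2 defines the error rates and the oracle. Section 3 contains the procedure and the main theorems, and Section 4 gives the examples. All proofs are in the Supplementary Material.

## 1 A tree of hypotheses and its signals

The tree has a root at level 0 and leaves at level $L$. Each node at level $k-1$ has $m_k\ge2$ children, which form a family. We write $m(u)$ for the number of children of $u$, $V_k$ for the nodes at level $k$, $N_k=|V_k|$ and $N=N_L$. Each leaf $j$ carries a null hypothesis and a $p$-value $p_j$. The hypothesis at any other node is the intersection of those at the leaves below it. Let $G_\ell$ be the set of non-null nodes at level $\ell$.

Throughout, the leaf $p$-values are independent. For error control we assume only that $\mathbb P(p_j\le t)\le t$ at null leaves.

To discuss power we specify a *configuration* $F$. It consists of a nonempty set $G_L$ and, for each $j\in G_L$, the distribution function $F_j$ of $p_j$, which has a nonincreasing density on $[0,1]$. The other $p$-values are uniform. The positions of the signals are arbitrary, and the $F_j$ may all differ.

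## 2 Error rates and power

A procedure returns sets $R_\ell\subseteq V_\ell$ of rejected nodes, $\ell=1,\dots,L$. It is *coherent* if the parent of each node in $R_{\ell+1}$ belongs to $R_\ell$. Define

$$\mathrm{FDP}^\ell=\frac{|R_\ell\setminus G_\ell|}{|R_\ell|\vee1},\qquad 
\mathrm{sFDP}^\ell=\sum_{v\in R_\ell\setminus G_\ell}\ \prod_{u\text{ ancestor of }v}\frac1{\#\{\text{rejected children of }u\}} .$$

The second definition is for coherent procedures, and the ancestors of $v$ include the root but not $v$. The expectations are the level-restricted $\mathrm{FDR}^\ell$ of [2] and the selective $\mathrm{sFDR}^\ell$ of [3]. The full-tree FDR is the FDR of $\bigcup_\ell R_\ell$. The outer-node FDR is that of the rejected nodes with no rejected child.

The power of a procedure $\varphi$ at level $\ell$ is $\mathrm{Pow}_\ell(\varphi;F)=\mathbb E|R_\ell\cap G_\ell|/|G_\ell|$. A *relabelling* $g$ is an automorphism of the rooted tree, and $gF$ is the configuration obtained by moving the signals with $g$.

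**Definition 1.** The oracle power is

$$\mathrm{Pow}^*_\ell(F,q')=\sup_\varphi\ \mathbb E_g\,\mathrm{Pow}_\ell(\varphi;gF),$$

where $g$ is a uniformly random relabelling. The supremum is over all procedures, possibly randomized, that have $\mathrm{FDR}^\ell\le q'$ whenever the leaf $p$-values are independent and the null ones are uniform.

**Remark 1** The supremum is taken separately for each $F$ and $\ell$. The oracle may use the number, strengths and nesting of the signals, and lacks only their labels. It need not be coherent, monotone or computationally feasible. For a procedure that treats siblings symmetrically, the average over $g$ is simply its power. Invariant oracles for unstructured problems are studied in [18].

**Definition 2.** A distribution $F'$ of independent $p$-values is a *$K$-fold strengthening* of $F$ if it has the same non-null leaves, uniform null $p$-values, and

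$$F'_j(t)\ge\max\{t,\ (1-1/K)F_j(Kt)\}\qquad\text{for all } j\in G_L,\ t\in[0,1].$$

For example, dividing every non-null $p$-value by $K$ gives a $K$-fold strengthening.

## 3 Testing strategy

### 3.1 The TreePool procedure

Fix a target $q\in(0,1)$ and an integer $B\ge C_0\log^2(N/q)$, where $C_0$ is a sufficiently large absolute constant. Set

$$\lambda=qB^{-7L},\qquad K=B^{15L}/q .$$

A set $S\subseteq V_\ell$ *occupies* its members and their ancestors. For a node $u$ above level $\ell$, let $r_u(S)$ be the number of its occupied children. Given positive scores $x=(x_v)_{v\in V_\ell}$, put

$$\pi(S)=\prod_u\frac{r_u(S)!}{m(u)^{r_u(S)}},\qquad W_x(S)=\pi(S)\prod_{v\in S}x_v . \tag{1}$$

There is a unique largest maximizer of $W_x$, which we denote by $M(x)$. It is found by passing the function

$$\Psi(y_1,\dots,y_m)=\max_{\emptyset\ne T\subseteq\{1,\dots,m\}}\frac{|T|!}{m^{|T|}}\prod_{c\in T}y_c$$

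up the tree, which takes one sort per family, and then tracing the maximizing children back down. For one family and $x_v=q/p_v$, criterion (1) is the penalized counterpart of BH, as in [19]. A similar two-level penalty was used for estimation in [14].

**Step 1.** *Give each leaf the score $x_j=\min(\lambda/p_j,N)$.*

**Step 2.** *For $\ell=L-1,\dots,1$, score each $v\in V_\ell$ as follows. For $k>\ell$ and $t\in\{1,2,4,\dots\}$ with $t\le N_k$, put $n=N_k/N_\ell$. Let $\alpha_k(t)$ be the probability that a level-$k$ score is at least $t$ when all $p$-values are uniform. Flag $v$ if, for some such $k$ and $t$,*

$$\#\{u\in V_k\text{ below }v:\ x_u\ge t\}\ \ge\ n\alpha_k(t)+\sqrt{n\alpha_k(t)B}+B . \tag{2}$$

*If $v$ is flagged, set $x_v=N_\ell$. Otherwise set $x_v=\min\{\Psi(2x_c: c\text{ child of }v),\,N_\ell\}$.*

**Step 3.** *For each $\ell$, let $x$ be the vector of level-$\ell$ scores and $M_i=M(2^{i/B}x)$. Reject $R_\ell=M_i$, where $i$ is the largest index in $\{0,\dots,B-1\}$ with $|M_{i+1}|+1\le2(|M_i|+1)$.*

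Such an index exists because $2^B>N+1$. The constants $\alpha_k(t)$ are defined from the leaves upwards and do not depend on the data.

The function $\Psi$ pools the evidence of a few strong children. The flags, a multilevel form of higher criticism [20], detect an excess of signals too weak to be identified individually. Step 3 avoids values of the multiplier at which the number of rejections jumps.

### 3.2 Error rate control

**Theorem 1.** *If the leaf $p$-values are independent and valid, TreePool is coherent and*

$$\sum_{\ell=1}^L\big(\mathrm{FDR}^\ell+\mathrm{sFDR}^\ell\big)\le q .$$

*Its full-tree FDR and outer-node FDR are also at most $q$.*

Because the bound is on the sum, the level to be reported may be chosen after seeing the data.

### 3.3 Optimality at every resolution

**Theorem 2.** *For every configuration $F$, every $K$-fold strengthening $F'$ of it, every level $\ell$ and every $q'\in[0,1]$,*

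$$\mathrm{Pow}_\ell(\mathrm{TreePool};F')\ \ge\ \mathrm{Pow}^*_\ell(F,q')-q'-\frac4{(\log B)^{1/3}} .$$

For fixed $L$ and $q$ and the smallest admissible $B$, the factor $K$ is polylogarithmic in $N$ and the last term tends to zero, uniformly in $F$. The proof also identifies the attainable power: it is the expected fraction of the non-null nodes that lie in an explicit set, defined in (S5).

**Remark 2** The term $q'$ reflects a feature of the FDR. A procedure that ignores the data and rejects everything with probability $q'$ is valid and has power $q'$.

**Corollary 1.** *Let $F$ consist of one-sided Gaussian tests with unit variances and non-null means $\mu_j>0$. Theorem 2 applies when $F'$ consists of the same tests with means $\mu'_j\ge(\mu_j^2+12\log K)^{1/2}$.*

Squared means are proportional to the sample size. So if $L$ and $q$ are fixed and $\min_j\mu_j^2/\log\log N\to\infty$, multiplying the sample size by $1+o(1)$ suffices for TreePool to match all $L$ oracles in the sense of Theorem 2.

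## 4 Examples

### 4.1 Example: sharing the cost of locating a family

Suppose that each non-null node at level $k-1$, including the root, has exactly $d_k$ non-null children. Suppose also that the non-null leaves have one-sided Gaussian $p$-values with a common mean $\mu$. Put

$$D^*=\sum_{k=1}^L\frac{\log(m_k/d_k)}{d_{k+1}\cdots d_L},\qquad D=\sum_{k=1}^L\log(m_k/d_k).$$

**Theorem 3.** *Fix $L$, $q$ and $\varepsilon>0$, and take the smallest admissible $B$. Let $N\to\infty$ with $D^*/\log\log N\to\infty$.*

1. *If $\mu^2\ge(2+\varepsilon)D^*$, the power of TreePool at the leaves tends to 1.*
2. *If $\mu^2\le(2-\varepsilon)D^*$, then $\mathrm{Pow}^*_L(F,q')\le q'+o(1)$.*
3. *If $\mu^2\le(2-\varepsilon)D$, the power at the leaves tends to 0 for BH, for the p-filter of [5] with the leaves as a layer, and for TreeBH, each with targets at most $q$. For TreeBH, the $p$-value of a node may be any valid function of the leaves below it.*

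In $D^*$, the cost of finding a node is divided by the number of signals below it. In $D$, every signal bears the full cost. With equal family sizes and $d_k=2$, the ratio $D/D^*$ is $L/(2-2^{1-L})$. With $L=2$, $d_1=1$ and $m_1=m_2^{d_2}$, it is about $(d_2+1)/2$, so it is unbounded even for two levels.

### 4.2 Example: BH without the selection adjustment

The constants in TreePool are very conservative. Part of the gain is available with no logarithmic loss, through the procedure of [2]. The guarantees in [2] require the $p$-value of a parent to be independent of those of its children. Here it is computed from them.

**Proposition 1.** *Let the leaf $p$-values be independent and valid, and give every other node the Simes combination [21] of the $p$-values of its children. Apply BH at level $q_1$ to $V_1$, and at level $q_k$ to the children of each rejected node of level $k-1$. Then $\mathrm{sFDR}^\ell\le q_1+\dots+q_\ell$ for every $\ell$.*

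Every selected family may thus be tested at level $q/L$. If 50 of 8713 variants are selected, and then 10 of 250 genes for each, TreeBH tests the third level at about $2.3\times10^{-4}\,q$. Proposition 1 allows $q/3$, in exchange for using $q/3$ at the first level too.

## Conclusions

A single procedure can give the error guarantees sought in [2], [3] and [5] while nearly attaining, at each resolution, the power of an oracle built for that resolution. The comparison holds for each configuration of signals, not only in the worst case over a sparsity class.

The results have limits. They require independent leaves, whereas TreeBH is valid under positive dependence and can be run as data are collected. The tree is balanced, so that relabelling is meaningful. TreePool may reject a node without rejecting any of its children. We have not optimized the exponent in $K$ or the remainder in Theorem 2, so the theorem does not recommend the present constants for practical use. For the same reason it is not sharp for signals with $\mu_j^2=O(\log\log N)$. Finding the smallest possible $K$, and the limits of power under dependence, remain open.

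## Supplementary Material

Since $L\le\log_2N$ and $C_0$ is large, $B$ exceeds any fixed multiple of $1$, $\log(N/q)$ and $L\log B$. We use this without comment. We also use $\binom mr\ge(m/r)^r\ge m^r/(e^rr!)$, and write $Z(x)=\max_SW_x(S)$. The first lemma is an instance of Topkis's monotonicity argument [22].

**Lemma 1.** *Let $x,x'$ be positive score vectors on $V_\ell$.*

1. *The maximizers of $W_x$ are closed under unions, and $x\le x'$ implies $M(x)\subseteq M(x')$.*
2. *For every $S$, $\ W_x(S)\le Z(x)\prod_{v\in S\setminus M(x')}x_v/x'_v$.*
3. *The function $\pi$ is nonincreasing. A node with $x_v<1$ lies in no maximizer, a node with $x_v\ge N_\ell$ lies in $M(x)$, and $M(x\wedge N_\ell)=M(x)$.*

*Proof.* For $v\notin S$, the ratio $\pi(S\cup\{v\})/\pi(S)$ has one factor for each ancestor $u$ of $v$. The factor is 1 if the child of $u$ leading to $v$ is occupied by $S$, and $(r_u(S)+1)/m(u)$ otherwise. It lies in $[1/m(u),1]$ and is nondecreasing in $S$. Hence $\log\pi$ is supermodular, which gives

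$$W_x(S)W_{x'}(S')\le W_x(S\cap S')\,W_{x'}(S\cup S')\prod_{v\in S\setminus S'}x_v/x'_v .$$

If $x\le x'$ and $S,S'$ maximize $W_x,W_{x'}$ respectively, it follows that $S\cup S'$ maximizes $W_{x'}$. This proves item 1. Taking $S'=M(x')$ proves item 2.

The ratio above lies in $[1/N_\ell,1]$, which gives all but the last claim of item 3. For the last claim, both $M(x)$ and $M(x\wedge N_\ell)$ contain every $v$ with $x_v\ge N_\ell$, and on such sets the two criteria are proportional. ∎

### Proof of Theorem 1

Put $\nu=\lambda B^L$. For $v\in S$, let $h_v(S)=\prod_u1/r_u(S)$, where the product is over the ancestors of $v$.

**Lemma 2.** *Each score $x_v$ is a nonincreasing function of the $p$-values below $v$. If $v$ is null, then $\mathbb Ex_v\le\nu$.*

**Lemma 3.** *For positive scores $x$ on $V_\ell$, define*

$$b_v=\max_{S\ni v}W_x(S)/x_v,\qquad \tilde b_v=\max_{S\ni v}h_v(S)W_x(S)/x_v .$$

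*Neither quantity depends on $x_v$, and*

$$\sum_v\tilde b_v\le B^LZ(x),\qquad \sum_vb_v\le B^{3L+1}\big(|M(2^{1/B}x)|+1\big)Z(x).$$

We first prove coherence. Write $x^\ell$ for the level-$\ell$ scores, and put $y_u=\Psi(2x_c:c\text{ child of }u)$ for $u\in V_\ell$. The maximum of $W_{2x^{\ell+1}}$ over the sets whose set of parents is $\bar S$ equals $W_y(\bar S)$. So the parents of $M(2x^{\ell+1})$ maximize $W_y$. By Lemma 1, $R_{\ell+1}\subseteq M(2x^{\ell+1})$ and

$$M(y)=M(y\wedge N_\ell)\subseteq M(x^\ell)\subseteq R_\ell .$$

Now fix $\ell$. The scores at this level are independent. Suppose that $\phi_v\ge0$ does not depend on $x_v$. Suppose that $H>0$ is nondecreasing in $x_v$, and equals a function $H_v$ of the other scores when $x_v<1/2$. For null $v$ we have $\mathbb P(x_v<1/2)\ge1-2\nu\ge1/2$. Therefore

$$\mathbb E\frac{x_v\phi_v}H\le\nu\,\mathbb E\frac{\phi_v}{H_v}\le2\nu\,\mathbb E\frac{\phi_v\mathbf 1\{x_v<1/2\}}{H_v}\le2\nu\,\mathbb E\frac{\phi_v}H . \tag{S1}$$

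This use of unremarkable $p$-values follows the idea of [23].

Fix $i<B$, and compute $Z,b_v,\tilde b_v$ at the scores $2^{i/B}x$. If $v\in M_i$, then $1\le2x_vb_v/Z$ and $h_v(M_i)\le2x_v\tilde b_v/Z$. By Lemma 1, (S1) applies with $H=Z$ and with $H=Z\cdot(|M_{i+1}|+1)$. Summing over null $v$ and using Lemma 3 gives

$$\mathbb E\sum_{v\in M_i\setminus G_\ell}h_v(M_i)\le4\nu B^L,\qquad \mathbb E\frac{|M_i\setminus G_\ell|}{|M_{i+1}|+1}\le4\nu B^{3L+1}.$$

By coherence, the weight of $v$ in $\mathrm{sFDP}^\ell$ is at most $h_v(R_\ell)$. If Step 3 chooses $i$ and $M_i\neq\emptyset$, then $|M_{i+1}|+1\le4|M_i|$. Summing over $i$ and $\ell$,

$$\sum_\ell(\mathrm{FDR}^\ell+\mathrm{sFDR}^\ell)\le20L\nu B^{3L+2}\le\lambda B^{4L+3}\le q .$$

Finally, the subtree of each rejected node contains an outer node. So the number of outer nodes, like the total number of rejections, is at least $\max_\ell|R_\ell|$. The outer-node and full-tree false discovery proportions are therefore at most $\sum_\ell\mathrm{FDP}^\ell$. ∎

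*Proof of Lemma 2.* Monotonicity follows by induction from the leaves. We show that $\mathbb Ex_v\le\nu_k:=4^{L-k}\lambda B$ for null $v\in V_k$, which suffices since $\nu_k\le\nu$. At a leaf, $\mathbb Ex_v\le\lambda(1+\log(N/\lambda))\le\lambda B$.

At any other null node, monotonicity shows that each count in (2) is dominated by the binomial count obtained with uniform $p$-values. By Bernstein's inequality it reaches its threshold with probability at most $e^{-B/2}$. There are at most $B^2$ counts, so flags contribute at most $NB^2e^{-B/2}\le\lambda$ to $\mathbb Ex_v$. Bounding the maximum in $\Psi$ by a sum, we get

$$\mathbb Ex_v\le\lambda+\sum_{r\ge1}\binom mr\frac{r!}{m^r}(2\nu_{k+1})^r\le\lambda+3\nu_{k+1}\le\nu_k .\qquad∎$$

*Proof of Lemma 3.* Set $y_v=x_v$ on $V_\ell$, and $y_u=\Psi(y_c:c\text{ child of }u)$ above level $\ell$. Let $\hat y_u=y_u\vee1$, so that $\hat y_{\rm root}=Z:=Z(x)$. For a set $T$ of children of $u$, with $m=m(u)$, write $w(T)=|T|!\,m^{-|T|}\prod_{c\in T}y_c$. Thus $\hat y_u=\max_Tw(T)$. For each child $c$ put

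$$\beta_c=\frac1m\max_{T\not\ni c}w(T)\le\frac{\hat y_u}m .$$

We claim that $y_c\beta_c\le e\hat y_u/k$ when $y_c$ is the $k$th largest value in its family. This is immediate if $ky_c\le em$. Otherwise take $T\not\ni c$ and put $r=|T|+1$. If $r\ge k$, then $y_cw(T)/m=w(T\cup\{c\})/r\le\hat y_u/k$. If $r<k$, enlarge $T$ to size $k$ using children among the top $k$. The geometric mean of $r,\dots,k$ is at least $k/e$, so

$$\hat y_u\ge w(T)\prod_{j=r}^k\frac{jy_c}m\ge w(T)\Big(\frac{ky_c}{em}\Big)^{k-r+1}\ge w(T)\frac{ky_c}{em}.$$

This proves the claim.

It follows that $\sum_c\beta_c\hat y_c\le(1+e\sum_{k\le m}1/k)\hat y_u\le B\hat y_u$. Let $\beta(u,v)$ be the product of the $\beta_c$ along the path from $u$ to $v$, excluding $u$ and including $v$. Iterating gives

$$\sum_{v\in V_\ell\text{ below }u}\beta(u,v)\le B^L\hat y_u . \tag{S2}$$

Let $I_u(S)$ be the product of the factors of $W_x(S)$ that belong to the subtree of $u$. Its maximum over the sets that occupy $u$ is $y_u$. Let $v\in S$ lie below $u$, and bound $I_c(S)$ by $y_c$ for each occupied node $c$ that branches off the path to $v$. This yields

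$$I_u(S)/x_v\le\beta(u,v)\prod_{u'}r_{u'}(S), \tag{S3}$$

where $u'$ runs along the path from $u$ to the parent of $v$. At the root, (S3) says that $\tilde b_v\le\beta(\mathrm{root},v)$. With (S2), this proves the first bound.

For the second, let $M'=M(2^{1/B}x)$ and let $S$ attain $b_v$. If $|S\setminus M'|>B^2$, then Lemma 1 gives $b_v\le W_x(S\setminus\{v\})\le2^{-B}Z\le Z/N$. Such nodes contribute at most $Z$ in total.

Otherwise, let $u$ be the deepest ancestor of $v$ that is the root or is occupied by $M'$. Then $r_u(S)\le B^2(r_u(M')+1)$, and $r_{u'}(S)\le B^2$ at the later nodes of the path. Write $W_x(S)=O\cdot I_u(S)$. Optimizing the part of $S$ below $u$ shows that $Oy_u\le Z$. Deleting that part shows that $O\le Z$, since $r!/m^r$ is nonincreasing for $r\le m$. So by (S3),

$$b_v\le(Z/\hat y_u)\,B^{2L}(r_u(M')+1)\,\beta(u,v).$$

Sum over $v$ using (S2), and then over the possible $u$, for which $\sum_u(r_u(M')+1)\le2L(|M'|+1)$. The total, including the first group of nodes, is at most $Z+2LB^{3L}(|M'|+1)Z\le B^{3L+1}(|M'|+1)Z$. ∎

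### Proofs of Theorem 2 and Corollary 1

By Khintchine's representation of nonincreasing densities, $F_j$ is the law of $\theta_jU_j$, where $\theta_j\in(0,1]$ and $U_j$ is an independent uniform variable. Take the $\theta_j$ independent and condition on $\theta$. We use two models, both with independent $p$-values and uniform nulls.

- Under $\mathbb P_\theta$, a non-null $p_j$ is uniform on $[0,\theta_j]$.
- Under $\tilde{\mathbb P}_\theta$, it is uniform on $[0,\theta_j/K]$ with probability $1-1/K$, and uniform on $[1-1/K,1]$ otherwise. It is then stochastically no larger than a uniform variable.

Define the *strength* of a leaf as $a_j=\theta_j^{-1/2}$ if it is non-null, and $a_j=0$ otherwise. For a node $v$ with $m$ children, define

$$a_v^2=\sum_{r=1}^m\frac{\sigma_r(v)^2}{\binom mr},\qquad \sigma_r(v)=\sum_{|T|=r}\ \prod_{c\in T}a_c , \tag{S4}$$

where $T$ ranges over sets of children of $v$.

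Fix $\ell$, and write $G=G_\ell$ and $s=|G|$. Call $v\in G$ *visible* if $a_v^2\ge B^{-3}$, and *invisible* otherwise. Set

$$\xi_v=B^L(1+a_v^2)\ \text{ for visible }v,\qquad \xi_v=\tfrac12\ \text{ for all other }v\in V_\ell,\qquad A=M(\xi). \tag{S5}$$

By Lemma 1, all nodes of $A$ are visible. The next two lemmas show that no procedure finds much more than $A$, and that TreePool finds almost all of it.

**Lemma 4.** *Let $\delta=(4/\log B)^{1/3}$. For any procedure allowed in Definition 1, the level-$\ell$ power under $\mathbb P_\theta$, averaged over relabellings, is at most $|A|/s+q'+2\delta+3/B$.*

**Lemma 5.** *Let $K_k=B^{L+7k}$, and call $v\in V_k$, $1\le k\le L$, strong if $K_ka_v^2\ge1$. Every strong $v\in V_k$ satisfies*

$$\tilde{\mathbb P}_\theta\big(x_v<\min(K_ka_v^2,N_k)\big)\le B^{-2k-1}.$$

#### Proof of Theorem 2

Work under $\tilde{\mathbb P}_\theta$, and let $x$ be the level-$\ell$ scores. A visible node has $K_\ell a_v^2\ge2\xi_v\ge1$. Call $v\in A$ *bad* if $x_v<\min(2\xi_v,N_\ell)$. By Lemma 5 this has probability at most $B^{-3}$.

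The set $A$ maximizes $W_{\xi\wedge N_\ell}$, so item 2 of Lemma 1 gives

$$1\le\prod_{v\in A\setminus M(x)}\frac{\xi_v\wedge N_\ell}{x_v}.$$

Nodes outside $M(x)$ have $x_v<N_\ell$. The factor of a node that is not bad is therefore at most $1/2$. All scores are at least $\lambda/N$, so the factor of a bad node is at most $N^2/\lambda\le2^B$. Hence $|A\setminus M(x)|$ is at most $B+1$ times the number of bad nodes, and

$$\tilde{\mathbb E}_\theta|M(x)\cap G|\ge|A|-s/B .$$

After averaging over $\theta$, a non-null $p_j$ has distribution function $(1-1/K)F_j(Kt)+(t-1+1/K)_+$. This equals $t$ for $t\ge1-1/K$, so it is at most $F'_j(t)$ for all $t$. Now $R_\ell\supseteq M(x)$, and $|M(x)\cap G|$ is nonincreasing in the $p$-values. Therefore

$$\mathrm{Pow}_\ell(\mathrm{TreePool};F')\ge\mathbb E|A|/s-1/B .$$

Averaging Lemma 4 over $\theta$ gives

$$\mathrm{Pow}^*_\ell(F,q')\le\mathbb E|A|/s+q'+2\delta+3/B . \tag{S6}$$

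The theorem follows, since $2\delta+4/B\le4(\log B)^{-1/3}$. ∎

#### Proof of Lemma 4

Call the vector of $p$-values below a level-$\ell$ node its *block*. Let $f_v$ be the density of the block of $v$ after a uniform relabelling of the subtree of $v$, so that $f_v=1$ for null $v$. The relabelled data can be generated in two stages. First draw a uniform automorphism $g$ of the tree cut at level $\ell$. Then draw the block at $g(v)$ from $f_v$, independently over $v$. The subscript 0 refers to uniform $p$-values. Steps 2 and 3 adapt the planting argument of [24], also used in [17].

**Step 1: overlaps.** Let $v,w$ be at the same level, and let $\psi$ be a uniform isomorphism between their subtrees. Let $O$ be the set of non-null leaves $j$ below $v$ for which $\psi(j)$ is non-null. We claim that

$$\Delta(v,w):=\mathbb E\Big[\mathbf 1\{O\ne\emptyset\}\prod_{j\in O}a_ja_{\psi(j)}\Big]\le a_va_w .$$

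Equality holds at the leaves. Above the leaves, $\psi$ consists of a uniform bijection of the children and independent uniform isomorphisms below them. Split according to the set $T$ of children occupied by $O$. By induction and the Cauchy–Schwarz inequality,

$$\Delta(v,w)\le\mathbb E\sum_{T\ne\emptyset}\prod_{c\in T}a_ca_{\psi(c)}=\sum_{r\ge1}\frac{\sigma_r(v)\sigma_r(w)}{\binom mr}\le a_va_w .$$

The uniform densities on $[0,\theta_i]$ and $[0,\theta_j]$ have inner product $1/(\theta_i\vee\theta_j)\le a_ia_j$. So for $v,w\in V_\ell$,

$$\mathbb E_0f_vf_w\le1+a_va_w . \tag{S7}$$

We also need Janson's inequality in the form of [25, Theorem 1]. Let $X$ count how many of the decreasing events $E_1,E_2,\dots$ occur, for finitely many events in a product space. Then $\mathbb P(X\le\mathbb EX-t)\le\exp(-t^2/2\bar\Delta)$ for $0\le t\le\mathbb EX$. Here $\bar\Delta$ is the sum of $\mathbb P(E_i\cap E_j)$ over ordered pairs with $i=j$ or with $E_i,E_j$ dependent.

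For $v\in G$ we have $f_v=X/\mathbb E_0X$, where $X$ counts the automorphisms $\psi$ with $p_{\psi(j)}\le\theta_j$ for all non-null $j$ below $v$. Two of these events can be dependent only if they involve a common leaf. Thus $\bar\Delta/(\mathbb E_0X)^2\le\Delta(v,v)\le a_v^2$, and

$$\mathbb P_0(f_v<1-1/B)\le e^{-B/2}\qquad\text{for invisible }v. \tag{S8}$$

**Step 2: relabellings that fix $A$.** Let $\tau$ be uniform among the automorphisms of the cut tree that fix each node of $A$. Let $T,T'\subseteq G\setminus A$. At a node $u$, write $r=r_u(A)$, $r'=r_u(A\cup T)$ and $m=m(u)$. For $\tau T=T'$ to hold, the $r'-r$ children occupied by $T$ but not by $A$ must go to a prescribed subset of $m-r$ available positions. Given $\tau$ on the earlier levels, this happens independently at different $u$, with probability at most

$$\binom{m-r}{r'-r}^{-1}\le\binom mr\Big/\binom m{r'}\le e^{r'}\,\frac{r'!/m^{r'}}{r!/m^r}.$$

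Since $\sum_ur_u(A\cup T)\le Ls$ and $A$ maximizes $W_\xi$,

$$\mathbb P(\tau T=T')\prod_{v\in T}\xi_v\le e^{Ls}\,\frac{W_\xi(A\cup T)}{W_\xi(A)}\le e^{Ls}. \tag{S9}$$

**Step 3: visible nodes outside $A$.** Let $Q$ be the set of these nodes. Reveal the restriction $g|_A$, and put $\rho_w=\mathbb P(w\in gQ\mid p,g|_A)$. Let $g'$ be a new draw from this posterior, and $Y=|gQ\cap g'Q|$. Then $\mathbb E\sum_w\rho_w^2=\mathbb EY$.

The posterior weight of $g'$ is proportional to $f_{g'}=\prod_{v\notin A}f_v(\text{block at }g'v)$. Write "avg" for the uniform average over the $g'$ that agree with $g$ on $A$, and put $\bar f=\operatorname{avg}f_{g'}$. The quantity $\mathbb E\log\bar f$ is a Kullback–Leibler divergence, so it is nonnegative. Two applications of Jensen's inequality give

$$(L\log B)\,\mathbb EY\le\mathbb E\log\frac{\operatorname{avg}B^{LY}f_{g'}}{\bar f}\le\log\mathbb E\big[\operatorname{avg}B^{LY}\,\mathbb E_0(f_gf_{g'})\big]. \tag{S10}$$

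In the last expression, $\tau=g'^{-1}g$ is distributed as in Step 2. Let $O=\{v\in G\setminus A:\tau v\in G\}$. By (S7),

$$\mathbb E_0f_gf_{g'}\le\prod_{v\in O}\sqrt{(1+a_v^2)(1+a_{\tau v}^2)}\le\frac12\prod_{v\in O}(1+a_v^2)+\frac12\prod_{v\in\tau O}(1+a_v^2).$$

Replacing $\tau$ by $\tau^{-1}$ exchanges the two products and preserves $Y$. Also $Y\le|O\cap Q|$, and each invisible node contributes a factor of at most 2. So the last expectation in (S10) is at most

$$2^s\,\mathbb E\prod_{v\in O\cap Q}\xi_v\le2^s\sum_{T\subseteq Q}\ \sum_{T'\subseteq G\setminus A}\mathbb P(\tau T=T')\prod_{v\in T}\xi_v\le(8e^L)^s,$$

by (S9). Thus $\mathbb E\sum_w\rho_w^2\le4s/\log B=\delta^3s$. For any rejection set $R$, the Cauchy–Schwarz inequality now gives

$$\mathbb E\big[|R\cap gQ|\,\mathbf 1\{|R|\le s/\delta\}\big]=\mathbb E\Big[\mathbf 1\{|R|\le s/\delta\}\sum_{w\in R}\rho_w\Big]\le\sqrt{(s/\delta)\,\delta^3s}=\delta s . \tag{S11}$$

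**Step 4: invisible nodes.** Given $g$ and the data, mark each invisible $v$ independently with probability $\min\{1,(1-1/B)/f_v\}$, where $f_v$ is evaluated at the block at $g(v)$. Let $J$ be the set of positions of the null nodes and the marked nodes.

On the event that $v$ is marked, its block has subdensity $\min(f_v,1-1/B)$. By (S8), the total mass $\omega_v$ of this subdensity lies in $[1-2/B,\,1-1/B]$. In particular, the number $U$ of unmarked invisible nodes satisfies $\mathbb EU\le2s/B$.

Replace this subdensity by the constant $\omega_v$. The joint law of the mark and the block changes by at most $\mathbb P_0(f_v<1-1/B)\le e^{-B/2}$ in total variation. After all these replacements, condition on $g$, the marks and the blocks outside $J$. The blocks in $J$ are then independent and uniform. We obtain a model with independent $p$-values in which exactly the leaves below $J$ are declared null, and the other $p$-values are constants. The procedure has $\mathrm{FDR}^\ell\le q'$ in this model. Hence, in the original model,

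$$\mathbb E\frac{|R\cap J|}{|R|\vee1}\le q'+Ne^{-B/2}\le q'+1/B . \tag{S12}$$

**Step 5: counting true discoveries.** Let $I$ be the number of rejected marked nodes. The number of true discoveries is $I+|R\setminus J|\le s$. If $I>0$, then

$$\frac Is\le\frac I{I+|R\setminus J|}\le\frac{|R\cap J|}{|R|}.$$

Moreover, $|R\setminus J|\le|A|+|R\cap gQ|+U$. If $|R|>s/\delta$, then $|R\cap J|/|R|\ge1-\delta$. So in all cases

$$\frac{|R\cap gG|}s\le\frac{|A|+|R\cap gQ|\,\mathbf 1\{|R|\le s/\delta\}+U}s+\frac{|R\cap J|}{|R|\vee1}+\delta .$$

Taking expectations and using (S11), (S12) and the bound on $\mathbb EU$ proves the lemma. ∎

#### Proof of Lemma 5

We argue by induction from the leaves. The strong leaves are exactly the non-null ones. For them the claim holds because $K_L=\lambda K$ and $1/K\le B^{-2L-1}$.

Let $v$ be strong at a level $\ell<L$, and put $m=m(v)$. For $k$, $t$ and $n$ as in (2), let $u(k,t)$ be the number of nodes $w\in V_k$ below $v$ with $K_ka_w^2\ge t$.

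**Case 1: $u:=u(k,t)\ge8(\sqrt{nB/t}+B)$ for some $k,t$.** Put $\alpha=\alpha_k(t)$. By Lemma 2 and Markov's inequality, $\alpha\le1/(4t)$. The count in (2) is a sum of independent indicators. By induction, $u$ of them have mean at least $3/4$. By monotonicity, the others have mean at least $\alpha$. The count therefore dominates a sum of independent indicators whose mean $\omega$ lies in $[n\alpha+u/2,\,n\alpha+u]$. By Chernoff's bound, with probability at least $1-e^{-B/2}$ it is at least

$$\omega-\sqrt{\omega B}\ \ge\ n\alpha+\frac u2-\sqrt{n\alpha B}-\Big(\frac u4+B\Big)\ \ge\ n\alpha+\sqrt{n\alpha B}+B .$$

On that event $v$ is flagged and $x_v=N_\ell$.

**Case 2: $u(k,t)<8(\sqrt{nB/t}+B)$ for all $k,t$.** We show that a few children account for the strength of $v$.

At each level $k>\ell$, order the strong nodes below $v$ by decreasing strength, and call the first $16B$ *exceptional*. Let $w$ have rank $i>16B$, and let $t$ be the largest power of 2 not exceeding $\min(K_ka_w^2,N_k)$. Then $i\le u(k,t)<8\sqrt{nB/t}+i/2$, so $t<256nB/i^2\le N_k/2$. By the choice of $t$, it follows that $K_ka_w^2<2t<512nB/i^2$. Summing over $i$,

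$$\sum_{\substack{w\in V_k\text{ below }v\\ \text{strong, not exceptional}}}a_w\le23(\log N)\sqrt{nB/K_k}\le B^{3/2}\sqrt{n/K_k}. \tag{S13}$$

Next let $w$ be an internal node below $v$ that is not strong, and put $z=\sigma_1(w)^2/m(w)$. The first term of (S4) shows that $z\le a_w^2\le1/e$. Since $\sigma_r\le\sigma_1^r/r!$, we also have $a_w^2\le e^{ez}-1\le9z$. That is,

$$a_w\le\frac3{\sqrt{m(w)}}\sum_{c\text{ child of }w}a_c . \tag{S14}$$

Let $E$ be the set of children of $v$ that are exceptional or have an exceptional descendant. Then $|E|\le16BL\le B^2$. For each other child, apply (S14) repeatedly until reaching strong nodes or null leaves. With (S13) this gives

$$\zeta:=\sum_{c\notin E}\frac{a_c}{\sqrt m}\le\sum_{k>\ell}\frac{3^{k-\ell-1}B^{3/2}}{\sqrt{K_k}}\le\frac2{B^2\sqrt{K_\ell}}\le\frac{\min(1,a_v)}{12}.$$

From (S4) we have $1+a_v\le\sum_{r\ge0}\sigma_r(v)\sqrt{e^rr!/m^r}$, with $\sigma_0=1$. Split each set of $r$ children into $j$ members of $E$ and $i=r-j$ others. The sum of $\prod a_c/\sqrt m$ over the choices of the others is at most $\zeta^i/i!$. Also $r!\le2^r\,i!\,j!$, $\ j!\le B^{2j}$ and $\sqrt{2e}\le3$. Therefore

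$$1+a_v\le\frac{1+\Pi}{1-3\zeta},\qquad\text{where }\ \Pi=\sum_{\emptyset\ne T\subseteq E}\ \prod_{c\in T}\frac{3Ba_c}{\sqrt m}.$$

Thus $a_v\le2\Pi+6\zeta$, and so $a_v\le4\Pi$. Since $\sum_{\emptyset\ne T\subseteq E}(8B^2)^{-|T|}\le e^{1/8}-1<1/4$, some nonempty $T\subseteq E$ satisfies $a_v\le\prod_{c\in T}24B^3a_c/\sqrt m$. Using $K_{\ell+1}=B^7K_\ell$ and $K_\ell\ge1$, we obtain

$$1\le K_\ell a_v^2\le\prod_{c\in T}\frac{K_{\ell+1}a_c^2}m . \tag{S15}$$

Remove from $T$ the children whose factor is below 1. The remaining set is nonempty, consists of strong nodes and still satisfies (S15). By induction, with probability at least $1-B^2B^{-2\ell-3}$, all its members have $x_c\ge\min(K_{\ell+1}a_c^2,N_{\ell+1})$. If one of them has $x_c=N_{\ell+1}$, then $x_v=N_\ell$. Otherwise, (S15) and the definition of $\Psi$ give $x_v\ge\min(K_\ell a_v^2,N_\ell)$. ∎

#### Proof of Corollary 1

Let $\bar\Phi$ be the standard normal upper tail and $z_t=\bar\Phi^{-1}(t)$. Dropping the index $j$, we have $F(t)=\bar\Phi(z_t-\mu)$, and clearly $F'(t)\ge t$. Put $b=\sqrt{2\log K}$ and $d=\mu'-\mu$. If $z_t\le\mu'-b$, then $F'(t)\ge1-\bar\Phi(b)\ge1-1/K$, as required.

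Otherwise $z:=z_t-d>\mu-b$. Let $\kappa=(\mu'^2-\mu^2)^{1/2}$, so that $d\le\kappa$ and $\kappa\ge\sqrt6\,b$. Then

$$dz+d^2/2\ge\kappa^2/2-\kappa b\ge b^2/2=\log K .$$

Hence $t=\bar\Phi(z+d)\le e^{-dz-d^2/2}\bar\Phi(z)\le\bar\Phi(z)/K$. This gives $F(Kt)\le\bar\Phi(z-\mu)=F'(t)$. ∎

### Proof of Theorem 3

Write $G=G_L$, $s=d_1\cdots d_L$ and $\bar D=-s^{-1}\log\pi(G)$. The bounds $(d/e)^d\le d!\le d^d$ give $D^*\le\bar D\le D^*+L$.

Give the score $e^{\bar D}$ to the leaves in $G$, and $1/2$ to the others. The largest maximizer is a subset of $G$ that is invariant under the relabellings preserving $G$. These act transitively on $G$, so the maximizer is $\emptyset$ or $G$. Both have weight 1, and therefore

$$\log\pi(T)\le-|T|\bar D\qquad\text{for all }T\subseteq G. \tag{S16}$$

For $j\in G$, put $\eta_j=|\log(1/p_j)-\mu^2/2|+\log(2/\lambda)$. The usual bounds on the normal tail give $\mathbb E\eta_j=O(\mu+\log\log N)$.

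**Proof of item 1.** Let $T$ be the largest maximizer for the scores $\lambda/p_j$ on $G$ and $\min(\lambda/p_j,1/2)$ elsewhere. By Lemma 1, $T\subseteq R_L\cap G$. Comparing its weight with that of $G$ and using (S16), we get $\sum_{j\in G\setminus T}\log(\lambda/p_j)\le(s-|T|)\bar D$. Hence

$$(s-|T|)(\mu^2/2-\bar D)\le\sum_{j\in G}\eta_j .$$

Here $\mu^2/2-\bar D$ is at least a constant multiple of $\mu^2$, while $\mathbb E\eta_j=o(\mu^2)$. Thus $\mathbb E|T|/s\to1$.

**Proof of item 2.** Since $p_j=\theta_jU_j\le\theta_j$, we have $\xi_j\le2B^L/p_j$ for $j\in G$. From $W_\xi(A)\ge1$ and (S16), we get $|A|(\bar D-\mu^2/2)\le\sum_{j\in G}\eta_j$. Now $\bar D-\mu^2/2\ge\varepsilon D^*/2$ and $\mathbb E\eta_j=o(D^*)$. So $\mathbb E|A|/s\to0$, and (S6) applies.

**Proof of item 3.** Fix $j\in G$. Let $r_k$ be the number of rejections made by BH at level $q$ in the level-$k$ family on the path to $j$. TreeBH can reject $j$ only if $p_j\le q\prod_kr_k/m_k$.

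Let $C\ge2/(1-q)$. If $r_k=r\ge Cd_k$, then at least $(1+q)r/2$ of the independent null $p$-values in that family are at most $qr/m_k$. By Chernoff's bound this has probability at most $e^{-cr}$, where $c=c(q)>0$. The probability of rejecting $j$ is therefore at most

$$\mathbb P\big(p_j\le C^Le^{-D}\big)+L\sum_{r\ge C}e^{-cr}.$$

The first term tends to 0 for each fixed $C$, and the second tends to 0 as $C\to\infty$. The same argument with a single family covers BH, since $D=\log(N/s)$. The leaves rejected by the p-filter satisfy $p_j\le q|R_L|/N$, so they are also rejected by BH. ∎

### Proof of Proposition 1

Write $p_v$ for the $p$-value of a node $v$. It is valid by repeated use of Simes' inequality. For a node $c$ in a family of size $m$, let $r_c(t)$ be the number of rejections made by BH at level $t$ in that family when $p_c$ is replaced by 0. It is nondecreasing in $t$. BH at level $t$ rejects $c$ if and only if $p_c\le t\,r_c(t)/m$, and in that case it makes exactly $r_c(t)$ rejections.

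We construct numbers $t_v$ and $h_v$ that depend only on the leaves outside the subtree of $v$. They are such that $v$ is rejected if and only if $p_v\le t_v$, and its weight in the selective FDP is then $h_v$. At level 1, take $t_v=q_1r_v(q_1)/m_1$ and $h_v=1/r_v(q_1)$. Then $\sum_{v\in V_1}t_vh_v=q_1$.

Let $c\in V_k$, $k\ge2$, have parent $u$, and put $h_c=h_u/r_c(q_k)$. Compute the Simes $p$-value of $u$ with $p_c$ replaced by $\infty$.

- If it is at most $t_u$, then $u$ is rejected whatever the value of $p_c$. We take $t_c=q_kr_c(q_k)/m_k$.
- Otherwise, $u$ is rejected if and only if BH at level $t_u$ rejects $c$. We take $t_c=\min\{q_kr_c(q_k),\,t_ur_c(t_u)\}/m_k$. Considering $t_u\ge q_k$ and $t_u<q_k$ separately shows that $t_c\le t_ur_c(q_k)/m_k$.

In both cases,

$$t_ch_c\le\frac{h_u}{m_k}\big(t_u+q_k\mathbf 1\{u\in R_{k-1}\}\big).$$

The weights of the rejected nodes at any level sum to at most 1. Hence $\sum_{c\in V_k}t_ch_c\le\sum_{u\in V_{k-1}}t_uh_u+q_k$. Finally, $p_v$ is independent of $(t_v,h_v)$, so

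$$\mathrm{sFDR}^\ell=\sum_{v\in V_\ell\setminus G_\ell}\mathbb E\big[h_v\mathbf 1\{p_v\le t_v\}\big]\le\mathbb E\sum_{v\in V_\ell}t_vh_v\le q_1+\dots+q_\ell .\qquad∎$$
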